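\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tq}{\triangleq}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{Thermal Tunneling in Langevin Adaptive Neural Network Control:\\ The Escape Risk at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langevin update laws add noise to the weights of a neural network controller so that the plant explores. This paper determines how likely the noise is to carry the state away from the reference before any weight projection acts. The temperature has a positive floor, the noise amplitude $\epsilon$ tends to zero, and the forgetting factor is $o(\epsilon)$. For periodic references and smooth networks of any depth with an output bias, a large deviation principle is proved for paths of duration $O(1/\epsilon)$ and bounded error energy. Its speed is $1/\epsilon$, not the Arrhenius speed $1/\epsilon^{2}$, and its action contains the sum of the unstable closed-loop exponents. For regulation to the origin with a feedforward network and a locally dominant proportional gain, the worst-case risk of leaving a small tube is $\exp(-(S+o(1))/\epsilon)$, where $S$ is a tunneling distance in weight space. This formula holds on subexponential horizons much longer than $1/\epsilon$, for almost all tube and weight radii, under a spectral condition that every scalar plant satisfies. For scalar plants with destabilizing weights in the search space, $S$ scales as the $3/2$ power of the tube radius. For the same plants, input dither obeys an Arrhenius bound, while a purely error-driven temperature gives a risk that stays bounded away from zero as a disturbance vanishes.
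\end{abstract}

\section{Introduction}

An adaptive controller learns about a plant only where the state goes. Exploration therefore requires the state to leave the vicinity of the reference, and safety requires that it seldom do so. Both concern one number, the probability that the tracking error reaches a given level within a given time.

Lyapunov-based deep neural network (DNN) controllers adapt all layers online \cite{PLGD}. Akbari, Patil, and Dixon \cite{APD} proposed replacing input dither in these controllers by thermal noise in the weights. They bound the resulting \emph{escape risk} by a Lyapunov argument. That bound does not vanish with the temperature, and no lower bound is given, so it cannot show whether weight noise explores differently from dither. Gibbs laws for Langevin adaptation on a fixed loss are discussed in \cite{Patil}. The thermodynamic picture suggests that noise of amplitude $\epsilon$ gives a risk of the Arrhenius form $\exp(-c/\epsilon^{2})$ \cite{FW}. This paper shows that the risk can be far larger, and computes its exponent.

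The cause is a lack of excitation. Many weights reproduce the plant along the reference, and some of them destabilize the loop. Parameter drift among such weights is the classical source of bursting \cite{Anderson}. Worst-case burst sizes were bounded from below in \cite{Tsakalis}, and classical large deviation theory was applied to adaptive estimators in \cite{BAG}. Under thermal noise, a burst of fixed size requires the weights to travel a fixed distance into the unstable region before the instability shows itself. Traveling for a time $t$ has log-probability of order $-1/(\epsilon^{2}t)$, and keeping the instability hidden has log-probability of order $-t$. The two balance at $t\sim1/\epsilon$.

This balance was found by Bouchet and Touchette \cite{BT}, whose work is the closest to the present one. For a planar model with a line of unstable equilibria, they obtained the speed $1/\epsilon$ and a $3/2$ power from a formal linear approximation. Kifer \cite{Kifer} identified the rate of survival near a hyperbolic set, which at an equilibrium is the sum of the unstable exponents. A related penalty appears in \cite{LSW} for gradient systems with isolated critical points. Results on noisy motion along a set of equilibria \cite{Katz,Larsson} and on loss-proportional noise \cite{Woj} concern attracting sets or minimizers. An adaptive loop falls outside these theories. It is not a gradient system, its noise is degenerate, and its equilibria form a possibly singular set on which stability changes.

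The results below concern the loop before any projection acts. In the first three, the temperature has a positive floor and the forgetting factor is $o(\epsilon)$.
\begin{enumerate}
\item Large deviation principle: Theorem \ref{thm:ldp} gives matching upper and lower bounds for paths of duration $O(1/\epsilon)$ and bounded error energy. It covers every state dimension, periodic reference, and smooth network with an output bias. No excitation, convexity, hyperbolicity, or gain condition is needed.
\item Escape exponent: for regulation to the origin with a feedforward DNN and a locally dominant proportional gain, Theorem \ref{thm:exit} bounds the worst-case risk of leaving a small tube from below through a tunneling distance $S$. Under a spectral condition, automatic for scalar plants, $S$ is the exact exponent for almost all radii, on subexponential horizons much longer than $1/\epsilon$.
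\item Burst-size law: for scalar plants in that setting, with marginally stable weights in the search space, Theorem \ref{thm:small} gives $S\sim Cr^{3/2}$ for small tube radius $r$. The constant is explicit at every depth.
\item Comparison of noise sources: for the same plants, Theorem \ref{thm:compare} gives an Arrhenius bound for dither. It also shows that the error-driven temperature of \cite{APD}, without forgetting, lets an arbitrarily small disturbance cause a burst of fixed size with fixed probability, whenever a destabilizing weight is reachable.
\end{enumerate}

\section{Preliminaries}

Euclidean and induced norms are denoted by $|\cdot|$, the Frobenius norm by $|\cdot|_{F}$, and the supremum norm of a path by $\|\cdot\|$. The generator of a diffusion is $\mathcal{L}$. The letter $C$ denotes constants independent of $\epsilon$. For a square matrix $X$ with eigenvalues $\lambda_{i}$, let
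\[
\mm(X)\tq\prod_{i}\max(1,|\lambda_{i}|).
\]
The first lemma is an elementary version of the volume lemma of Bowen and Ruelle \cite{BR}. It allows eigenvalues on the unit circle.

\begin{lem}\label{lem:vol}
For each $X\in\RR^{d\times d}$ there are $\beta_{X},C_{X}>0$ with the following property. Let $U$ be an open ball of radius at most one, and let $G_{1},\ldots,G_{m}:U\to\RR^{d}$ be $\mathcal{C}^{1}$ with $|DG_{k}-X|\leq\beta_{X}$. Then the set of $z\in U$ with $G_{k}\circ\cdots\circ G_{1}(z)\in U$ for all $k\leq m$ has volume at most $C_{X}(2/\mm(X))^{m}$.
\end{lem}
\begin{IEEEproof}
Split $\RR^{d}=E^{u}\oplus E^{c}$ according to $|\lambda_{i}|>1$ and $|\lambda_{i}|\leq1$. The case $E^{u}=\{0\}$ is trivial. Otherwise, choose norms in which the least expansion of $X$ on $E^{u}$ exceeds its norm on $E^{c}$. For small $\beta_{X}$, each $G_{k}$ preserves the cone $\{|\zeta^{c}|\leq|\zeta^{u}|,\ \zeta\neq0\}$, both for tangent vectors and for differences of points. On a slice parallel to $E^{u}$, the $E^{u}$ component of $G_{m}\circ\cdots\circ G_{1}$ is therefore injective. Its derivative is a product of $m$ matrices of the form $X|_{E^{u}}+O(\beta_{X})$, so its Jacobian is at least $(\mm(X)/2)^{m}$. Its image is bounded. Integrating over the slices gives the claim.
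\end{IEEEproof}

\begin{lem}\label{lem:det}
Uniformly for $Y$ in a bounded subset of $\RR^{d\times d}$ and integers $L\geq2$,
\[
\tfrac{1}{2}\log\det\sum_{j=0}^{L-1}Y^{j}(Y^{j})^{\top}\leq L\log\mm(Y)+C\log L.
\]
\end{lem}
\begin{IEEEproof}
Conjugate $Y$ unitarily to an upper triangular matrix $\Delta$ with $|\lambda_{1}|\geq\cdots\geq|\lambda_{d}|$. Row $i$ of $\Delta^{j}$ depends only on the trailing block with diagonal $\lambda_{i},\ldots,\lambda_{d}$. Split that block into its diagonal and strictly triangular parts. Products with $d$ strictly triangular factors vanish, so the row has norm at most $C(1+j)^{d}\max(1,|\lambda_{i}|)^{j}$. Hadamard's inequality completes the proof.
\end{IEEEproof}

\subsection{Deep Neural Network Model}

A network is a smooth map $\Phi:\RR^{n}\times\RR^{p}\to\RR^{n}$ with an output bias, that is,
\[
\Phi(x,\theta)=b+\Phi_{0}(x,w),\qquad\theta=(b,w),\quad b\in\RR^{n}.
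\]
Let $\Phi'\tq\partial\Phi/\partial\theta$. The network is called \emph{feedforward} if $w$ contains a matrix $W_{1}$ such that $\Phi$ depends on $(x,W_{1})$ only through $W_{1}x$. The fully connected DNNs of \cite{APD}, with first layer $W_{1}x+b_{1}$ and smooth activations, are feedforward at every depth and width.

\section{Dynamics and Control Objective}

Consider the plant
\[
\dot{x}=f(x)+g(x)u,\qquad x\in\RR^{n},
\]
where $f$ is unknown and $g$ is known and has full row rank. The tracking error is $e\tq x-x_{d}$. The weight estimate $\hat{\theta}$ evolves in the search space $\{|\theta|<\tb\}$.

Fix a tolerance $r>0$. For $e(0)=0$ and $\hat{\theta}(0)=\theta_{0}$, the escape risk is defined as
\begin{equation}
\vartheta_{\epsilon}(\theta_{0},t)\tq{\rm P}\big(|e|\text{ reaches }r\text{ by time }t\text{, and before }|\hat{\theta}|\text{ reaches }\tb\big).\label{eq:risk}
\end{equation}
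A projection that acts only for $|\hat{\theta}|\geq\tb$ does not affect (\ref{eq:risk}) and is omitted. The objective is to find the exponential order of (\ref{eq:risk}) as the noise amplitude $\epsilon$ tends to zero.

\section{Control Design}

\subsection{Controller and Thermodynamic Update Law}

With gains $k_{e},\gamma,k_{T}>0$ and forgetting factor $\sigma\geq0$, let
\begin{align}
u & =g^{+}(x)\big(\dot{x}_{d}-k_{e}e-\Phi(x,\hat{\theta})-\nu\mu(t,e)\big), & \nu & \tq\tfrac{1}{2}(p+1)\gamma k_{T},\label{eq:u}\\
\dd\hat{\theta} & =\gamma\big(\Phi'(x,\hat{\theta})^{\top}e-\sigma\hat{\theta}\big)\dd t+\gamma\sqrt{k_{T}T}\,\dd\omega, & T & \tq T_{0}+e^{\top}\mu(t,e),\label{eq:law}
\end{align}
where $g^{+}$ is the right pseudoinverse and $\omega$ is a standard Wiener process in $\RR^{p}$. For $T_{0}=0$, this is the design of \cite{APD} with $\mu$ independent of the weights. A floor $T_{0}>0$ can be normalized to one, and $\mu=0$ then gives the ordinary Langevin law.

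\begin{assumption}\label{as:smooth}
The functions $f$, $x_{d}$, and $\mu$ are smooth, $e^{\top}\mu\geq0$, and $x_{d}$ and $\mu$ are periodic in $t$. The time unit is chosen so that the period is one.
\end{assumption}

\begin{assumption}\label{as:low}
$T_{0}=1$, $\epsilon\tq\gamma\sqrt{k_{T}}\to0$, and $\sigma=o(\epsilon)$. All other data are fixed.
\end{assumption}

The condition on $\sigma$ includes the Einstein scaling $\sigma\propto\epsilon^{2}$, under which an unexcited weight keeps a variance of order one. In the simulations of \cite{APD}, the RMS noise amplitude is about $0.03$ and $\sigma=0.001$. The gain condition of \cite[Thm. 1]{APD}, which bounds $\sigma$ from below, is not imposed here.

\subsection{Closed-Loop Error System and Action}

Let $z\tq(e,\hat{\theta})\in\RR^{d}$, $d\tq n+p$, and $q\tq(\nu,\sigma)$, so that $q=o(\epsilon)$. With $x=x_{d}(t)+e$, the closed loop is
\begin{equation}
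\dd z=(F+F_{q})\dd t+\epsilon B\,\dd\omega,\label{eq:sde}
\end{equation}
where
\[
F\tq\begin{bmatrix}f(x)-\Phi(x,\theta)-k_{e}e\\ \gamma\Phi'(x,\theta)^{\top}e\end{bmatrix},\qquad
F_{q}\tq-\begin{bmatrix}\nu\mu\\ \gamma\sigma\theta\end{bmatrix},\qquad
B\tq\begin{bmatrix}0\\ \sqrt{T}I_{p}\end{bmatrix}.
\]
Solutions of $\dot{z}=F$ are called \emph{unforced}. Those with $e\equiv0$ are the \emph{rest points} $(0,\theta)$, where $\theta$ lies in
\[
Z\tq\{\theta:\Phi(x_{d}(t),\theta)=f(x_{d}(t))\text{ for all }t\}.
\]
For any $\theta\in\RR^{p}$, let $Y(\theta)$ be the transition matrix of $\dot{\zeta}=D_{z}F(t,0,\theta)\zeta$ over one period. The \emph{instability rate}
\[
\Lambda(\theta)\tq\log\mm(Y(\theta))\geq0
\]
is the sum of the positive real parts of the Floquet exponents. It is continuous in $\theta$.

A \emph{controlled path} is a solution $\varphi=(e,\theta)$ of $\dot{\varphi}=F+Bv$ on an interval $[0,\tau]$, with $v$ square integrable. Its \emph{action} is
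\begin{equation}
I_{\epsilon}(\varphi)\tq\int_{0}^{\tau}\Big(\frac{|v|^{2}}{2\epsilon}+\epsilon\Lambda(\theta)\Big)\dd t.\label{eq:action}
\end{equation}

\begin{lem}\label{lem:steer}
Let $z^{0}$ be an unforced solution that stays in a given compact set on a unit time interval. Any two states within $\rho\leq1$ of its respective endpoints are joined by a controlled path that stays within $C\rho$ of $z^{0}$ and has $|v|\leq C\rho$. The linearization along $z^{0}$ can be steered from any $\zeta_{0}$ to any $\zeta_{1}$ with $|v|\leq C(|\zeta_{0}|+|\zeta_{1}|)$.
\end{lem}
\begin{IEEEproof}
The error equation gives $b=f(x)-\Phi_{0}(x,w)-k_{e}e-\dot{e}$, so the state is equivalent to $(e,\dot{e},w)$. Any smooth pair $(e,w)$ defines a controlled path, and $v$ is a smooth function of $(t,e,\dot{e},\ddot{e},w,\dot{w})$. Add a cubic polynomial to $e^{0}$ and an affine function to $w^{0}$ to match the endpoints. Their coefficients are $O(\rho)$. Differentiating this construction with respect to the endpoints gives the linear statement.
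\end{IEEEproof}

\section{Stability Analysis}

\subsection{Large Deviation Principle}

Fix a compact set $D\subset\RR^{d}$ and a constant $K>0$. A path on $[0,\tau]$ is \emph{admissible} if it stays in $D$, $\tau\leq K/\epsilon$, and $\int_{0}^{\tau}|e|^{2}\dd t\leq K$.

\begin{thm}\label{thm:ldp}
Let Assumptions \ref{as:smooth} and \ref{as:low} hold, and let $\delta>0$. For all sufficiently small $\epsilon$, the following statements hold for every $z(0)\in D$.

(a) Every admissible controlled path $\varphi$ from $z(0)$ with $I_{\epsilon}(\varphi)\leq K$ satisfies
\[
{\rm P}\Big(\sup_{[0,\tau]}|z-\varphi|\leq\delta\Big)\geq\exp\Big(-\frac{I_{\epsilon}(\varphi)+\delta}{\epsilon}\Big).
\]

(b) Let $\ell\in[0,K]$. Outside an event of probability at most $\exp(-(\ell-\delta)/\epsilon)$, every admissible initial segment of $z$ is uniformly within $\delta$ of a controlled path from $z(0)$ with action at most $\ell$.
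\end{thm}

The difficulty in (b) is to show that the two costs in (\ref{eq:action}) add, although they concern the same noise. Time is cut into long blocks, in each of which only $d$ Gaussian coordinates matter to first order. The cost of a long stay near an unstable rest point is then charged to the coordinates of the first block of that stay.

\begin{IEEEproof}
Fix a small $\eta\in(0,1)$. An integer block length $L\geq2$, a number $\beta\in(0,1/2]$, and $\epsilon$ are chosen in that order. The constants $C_{0},C_{1},C_{\eta},K_{\eta}$ do not depend on $L$ or $\beta$, while $C$ may.

\emph{Step 1: One block.} Let $D'$ be the closed unit neighborhood of $D$. Let $D_{L}$ be the compact set of points whose unforced solution stays in $D'$ on $[0,L]$. For a continuous input $\psi$ with $\psi(0)=0$, let $\Xi(z,\psi,q)$ be the value at time $L$ of the solution of $\dd z=(F+F_{q})\dd t+B\,\dd\psi$. The substitution $\theta\mapsto\theta-\sqrt{T(t,e)}\psi(t)$ turns this equation into an ordinary differential equation that is smooth in $(z,\psi(t),q)$. Hence $\Xi$ is $\mathcal{C}^{1}$ near $D_{L}\times\{0\}\times\{0\}$, with the supremum norm on $\psi$. Since $e$ is differentiable, $\psi=\epsilon\omega$ gives the It\^{o} solution of (\ref{eq:sde}).

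By Gronwall's inequality, a solution with small input that stays in $D$ on all or part of a block is within $C(\|\psi\|+|q|)$ of the unforced solution there. If it stays in $D$ for the whole block, its initial point is therefore in $D_{L}$.

For $a\in D_{L}$, let $X_{a}(t,s)$ be the transition matrix along the unforced solution from $a$. Define $X_{a}\tq X_{a}(L,0)$ and
\begin{gather*}
\mathcal{R}_{a}\psi\tq\int_{0}^{L}X_{a}(L,t)B\,\dd\psi,\qquad\Gamma_{a}\tq\int_{0}^{L}X_{a}(L,t)BB^{\top}X_{a}(L,t)^{\top}\dd t,\\
(\mathcal{H}_{a}c)(t)\tq\int_{0}^{t}B^{\top}X_{a}(L,s)^{\top}\Gamma_{a}^{-1/2}c\,\dd s,\qquad c\in\RR^{d}.
\end{gather*}
The Gramian $\Gamma_{a}$ is invertible by Lemma \ref{lem:steer}. The least $L^{2}$ norm of a control steering the linearization from $\zeta_{0}$ to $\zeta_{1}$ is $|\Gamma_{a}^{-1/2}(\zeta_{1}-X_{a}\zeta_{0})|$. Steering to zero in the first time unit and from zero in the last gives
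\begin{equation}
|\Gamma_{a}^{-1/2}|+|\Gamma_{a}^{-1/2}X_{a}|\leq C_{0}.\label{eq:C0}
\end{equation}
At a rest point $a=(0,\theta)$, periodicity gives $X_{a}=Y^{L}$ and bounds $\Gamma_{a}$ by a fixed multiple of $\sum_{j<L}Y^{j}(Y^{j})^{\top}$. By Lemma \ref{lem:det},
\begin{equation}
\log\mm(X_{a})=L\Lambda(\theta),\qquad\tfrac{1}{2}\log\det\Gamma_{a}\leq L\Lambda(\theta)+C_{1}\log L.\label{eq:rest}
\end{equation}

The derivative of $\mathcal{H}_{a}c$ has $L^{2}$ norm $|c|$, and $\mathcal{R}_{a}\mathcal{H}_{a}=\Gamma_{a}^{1/2}$. Thus
\[
\omega=\mathcal{H}_{a}\chi+\omega^{\perp},\qquad\chi\tq\Gamma_{a}^{-1/2}\mathcal{R}_{a}\omega,
\]
where $\chi$ is standard normal in $\RR^{d}$ and independent of $\omega^{\perp}\in\ker\mathcal{R}_{a}$. Integration by parts gives $|\chi|+\|\omega^{\perp}\|\leq C\|\omega\|$.

For $\psi\in\ker\mathcal{R}_{a}$, put $\Xi_{a}(z,c,\psi,q)\tq\Gamma_{a}^{-1/2}\Xi(z,\mathcal{H}_{a}c+\psi,q)$. The derivatives of $\Xi$ in $z$ and $\psi$ at $(a,0,0)$ are $X_{a}$ and $\mathcal{R}_{a}$. Therefore, on a neighborhood of $(a,0,0,0)$ whose size does not depend on $a$,
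\begin{multline}
\big|\Xi_{a}(z,c,\psi,q)-\Xi_{a}(z',c',\psi',q')-\Gamma_{a}^{-1/2}X_{a}(z-z')-(c-c')\big|\\
\leq\beta\big(|z-z'|+|c-c'|+\|\psi-\psi'\|\big)+C|q-q'|.\label{eq:lin}
\end{multline}
In particular, $c\mapsto\Xi_{a}$ changes distances by a factor between $1/2$ and $2$. By the contraction principle, $\Xi_{a}(z,c,\psi,q)=\zeta$ has a solution with
\begin{equation}
|c-c'|\leq2|\Xi_{a}(z,c',\psi,q)-\zeta|\label{eq:solve}
\end{equation}
whenever $c'$ and the right side are small. Since $q=o(\epsilon)$, it may be assumed that $C|q|\leq\beta\epsilon$.

Below, $N\tq\lfloor\tau/L\rfloor\leq K/(L\epsilon)$, $z_{k}\tq z(kL)$, and $\omega_{k}$ is the increment process of $\omega$ on block $k$.

\emph{Step 2: Proof of (a).} Let $\varphi_{k}\tq\varphi(kL)$, and let $n_{k}\leq\sqrt{2K\epsilon}$ be the $L^{2}$ norm of $v$ on block $k$. Fix $k<N$ and take $a=\varphi_{k}\in D_{L}$. By orthogonal projection, the primitive of $v$ on this block is $\mathcal{H}_{a}c'+\psi'$, with $\psi'\in\ker\mathcal{R}_{a}$, $|c'|\leq n_{k}$, and $\|\psi'\|\leq\sqrt{L}n_{k}$. Choose $R$, depending on $L$ but not on $a$ or $\beta$, so that ${\rm P}(\|\omega^{\perp}\|\leq R)\geq1/2$.

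Suppose that $|z_{k}-\varphi_{k}|\leq\epsilon$ and $\|\omega_{k}^{\perp}\|\leq R$. By (\ref{eq:C0}), (\ref{eq:lin}), and (\ref{eq:solve}), every value of $z_{k+1}$ within $\epsilon$ of $\varphi_{k+1}$ is produced by some $\chi$ with
\[
\epsilon|\chi|\leq n_{k}+2C_{0}\epsilon+2\beta\big((2+R)\epsilon+\sqrt{L}n_{k}\big)\leq(1+\eta)n_{k}+(2C_{0}+1)\epsilon,
\]
provided that $\beta$ is small. The set of such $\chi$ has volume at least $2^{-d}(\det\Gamma_{a})^{-1/2}$ times that of the unit ball. Hence the conditional probability that $|z_{k+1}-\varphi_{k+1}|\leq\epsilon$ and $\epsilon\|\omega_{k}\|\leq C\sqrt{\epsilon}$ is at least
\begin{equation}
(\det\Gamma_{\varphi_{k}})^{-1/2}\exp\Big(-\frac{(1+\eta)^{3}n_{k}^{2}}{2\epsilon^{2}}-C_{\eta}\Big).\label{eq:onestep}
\end{equation}

An unforced solution from $D_{L}$ with $\int_{0}^{L}|e|^{2}\dd t=0$ is a rest point. By compactness and the energy bound, all but $C$ of the $\varphi_{k}$ lie in any prescribed neighborhood of the rest points. Continuity and (\ref{eq:rest}) then give
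\[
\sum_{k<N}\tfrac{1}{2}\log\det\Gamma_{\varphi_{k}}\leq\int_{0}^{\tau}\Lambda\,\dd t+N(C_{1}\log L+1)+C.
\]
Choose $L$ with $C_{\eta}+C_{1}\log L+1\leq\eta L$. Multiply the bounds (\ref{eq:onestep}), and require $\|\omega_{N}\|\leq C$ on the last, partial block. The resulting event has probability at least $\exp(-((1+\eta)^{3}I_{\epsilon}(\varphi)+\eta K)/\epsilon-C)$. On it, $|z-\varphi|\leq C\sqrt{\epsilon}$ throughout. This proves (a).

\emph{Step 3: Labels.} To prove (b), discard the event that $\epsilon\|\omega_{k}\|>\epsilon^{1/3}$ for some $k\leq K/(L\epsilon)$. Its probability is at most $C\epsilon^{-1}\exp(-\epsilon^{-4/3}/C)$.

Around each $a\in D_{L}$, choose an open ball $U_{a}$ of radius at most one so that the following hold for initial points in $U_{a}$ and all small $(\psi,q)$:
\begin{itemize}
\item inequality (\ref{eq:lin}) is valid, and $|D_{z}\Xi-X_{a}|\leq\beta_{X_{a}}$;
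\item if $a$ is a rest point, then $\int_{0}^{L}\Lambda\,\dd t\leq\log\mm(X_{a})+1$;
\item otherwise, $\int_{0}^{L}|e|^{2}\dd t$ is bounded below by a positive constant.
\end{itemize}
Cover $D_{L}$ by finitely many of the concentric balls of half the radius.

Given an admissible segment of $z$, assign to each $k<N$ one of these centers $a_{k}$ as a label. Keep the previous label while $z_{k}$ stays in its ball. Initially, and whenever $z_{k}$ leaves that ball, pick a center whose half ball contains $z_{k}$. A maximal stretch of equal labels is called a \emph{run}.

The error is Lipschitz in time on $D$, so $|e(kL)|^{3}$ is at most $C$ times the error energy of block $k$. By H\"{o}lder's inequality, $\sum_{k<N}|e(kL)|\leq CN^{2/3}$. The weights change across a block by at most $C\int|e|\dd t+C\epsilon^{1/3}$. Therefore $\sum_{k<N-1}|z_{k+1}-z_{k}|\leq C\epsilon^{-2/3}$. Each completed run requires a fixed displacement, so there are at most $C\epsilon^{-2/3}$ runs. The number of possible label sequences, of all lengths, is thus $\exp(o(1/\epsilon))$. At most $C$ blocks carry a label that is not a rest point.

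\emph{Step 4: An approximating controlled path.} Split $\omega_{k}$ into $\chi_{k}$ and $\omega_{k}^{\perp}$ relative to $a_{k}$. By (\ref{eq:lin}) and (\ref{eq:solve}), some input $\mathcal{H}_{a_{k}}c_{k}$ takes $z_{k}$ exactly to $z_{k+1}$ with $q=0$, where
\[
|c_{k}-\epsilon\chi_{k}|\leq2\beta\epsilon(1+\|\omega_{k}^{\perp}\|).
\]
Concatenate these controls and use $v=0$ on the last, partial block. The resulting controlled path $\varphi$ is within $C\epsilon^{1/3}$ of $z$, and
\begin{equation}
\frac{I_{\epsilon}(\varphi)}{\epsilon}\leq\sum_{k<N}\big(\mathcal{A}_{k}+\log\mm(X_{a_{k}})+1\big)+C,\qquad
\mathcal{A}_{k}\tq\frac{1+\eta}{2}|\chi_{k}|^{2}+\frac{8\beta^{2}}{\eta}\big(1+\|\omega_{k}^{\perp}\|^{2}\big).\label{eq:Ibound}
\end{equation}

\emph{Step 5: The cost of a run.} Let $\lambda\tq1/(1+2\eta)$ and $K_{\eta}\tq2(2+1/\eta)^{d/2}$. Choose $L$ with $1+\log(2K_{\eta})\leq\eta L$. Then choose $\beta$ so small that the exponential of the second term of $\mathcal{A}_{k}$ has mean at most two, for every center in $D_{L}$. For a fixed label, ${\rm E}\exp(\lambda\mathcal{A}_{k})\leq K_{\eta}$.

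Fix a deterministic label sequence, and one of its runs $j,\ldots,j+m-1$ with label $a$. Let $\mathcal{O}$ be the event that $z_{k}\in U_{a}$ and $\epsilon\|\omega_{k}\|\leq\epsilon^{1/3}$ throughout the run. With $\mathbb{F}_{t}$ the filtration of $\omega$, the key estimate is
\begin{equation}
{\rm E}\Big[\mathbf{1}_{\mathcal{O}}\exp\Big(\lambda\sum_{k=j}^{j+m-1}\mathcal{A}_{k}\Big)\,\Big|\,\mathbb{F}_{jL}\Big]\leq C\epsilon^{-d}\Big(\frac{2K_{\eta}}{\mm(X_{a})}\Big)^{m}.\label{eq:run}
\end{equation}
This is clear for $m=1$. For $m\geq2$, fix all the noise in the run except $\chi_{j}$. Apply Lemma \ref{lem:vol} to the maps $\Xi(\cdot,\epsilon\omega_{k},q)$ for $j<k<j+m-1$. On $\mathcal{O}$, it confines $z_{j+1}$ to a set of volume at most $C(2/\mm(X_{a}))^{m}$. By (\ref{eq:lin}), the corresponding values of $\chi_{j}$ have volume at most $C\epsilon^{-d}$ times this. The density of $\chi_{j}$ multiplied by $\exp(\lambda(1+\eta)|\chi_{j}|^{2}/2)$ is at most one. Integrating first in $\chi_{j}$ and then in the remaining independent variables proves (\ref{eq:run}).

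Apply (\ref{eq:run}) to the runs in reverse order, and use Markov's inequality with $\lambda\leq1$ and $\mm\geq1$. The probability that the fixed sequence occurs and the right side of the inequality in (\ref{eq:Ibound}) exceeds $\ell/\epsilon$ is at most
\[
\exp\Big(-\frac{\lambda\ell}{\epsilon}+N\big(1+\log(2K_{\eta})\big)+C\epsilon^{-2/3}\log\frac{1}{\epsilon}\Big)\leq\exp\Big(-\frac{\ell-3\eta K-o(1)}{\epsilon}\Big).
\]
Summing over the $\exp(o(1/\epsilon))$ sequences proves (b).
\end{IEEEproof}

One reachable destabilizing weight is already enough to rule out an Arrhenius law.

\begin{cor}\label{cor:lower}
Let Assumptions \ref{as:smooth} and \ref{as:low} hold. Let $\xi:[0,s]\to Z$ be a $\mathcal{C}^{1}$ curve with $|\xi|<\tb$ and $\Lambda(\xi(s))>0$. For all sufficiently small $r$ and all $s'>s$,
\[
\limsup_{\epsilon\to0}\,-\epsilon\log\vartheta_{\epsilon}(\xi(0),s'/\epsilon)\leq\int_{0}^{s}\big(\tfrac{1}{2}|\xi'|^{2}+\Lambda(\xi)\big).
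\]
\end{cor}
\begin{IEEEproof}
The path $(0,\xi(\epsilon t))$ is controlled, with $v=\epsilon\xi'$, and its action is the stated integral. By the strong unstable manifold theorem \cite{Shub}, applied to the period map, some nonconstant unforced solution tends exponentially to $(0,\xi(s))$ as $t\to-\infty$. Its error does not vanish on any backward half-line. Hence it reaches some $|e|=r_{1}>0$ while $|\theta|<\tb$. Use Lemma \ref{lem:steer} to join this solution, in phase, at distance $O(\epsilon)$ from the rest point, and follow it for a time $O(\log(1/\epsilon))$. This adds $o(1)$ to the action and gives bounded error energy. For $r<r_{1}$, apply Theorem \ref{thm:ldp}(a).
\end{IEEEproof}

\begin{rem}
Such curves are easy to find. Suppose that the DNN is fully connected, that $\theta_{0}\in Z$, and that the reference is orthogonal to a vector $\mathbf{n}\neq0$. Replacing $W_{1}$ by $W_{1}+\zeta\mathbf{n}^{\top}$ keeps the weights in $Z$. It changes $\log\det Y$ by $-\int_{0}^{1}\mathbf{n}^{\top}(\partial\Phi/\partial b_{1})\zeta\,\dd t$, and $\Lambda\geq\log\det Y$. Unless this linear function of $\zeta$ vanishes, Corollary \ref{cor:lower} applies for any gain $k_{e}$ once $\tb$ is large enough.
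\end{rem}

\subsection{Escape Risk at a Set Point}

\begin{assumption}\label{as:set}
$x_{d}=0$, the network is feedforward, and the symmetric part of $k_{e}I-Df(0)$ is positive definite.
\end{assumption}

Thus the proportional term alone stabilizes the linear part of the plant. Define $h(\theta)\tq f(0)-\Phi(0,\theta)$, $y\tq(e,h)$, and
\[
A\tq k_{e}I-Df(0)+\partial_{x}\Phi(0,\theta),\qquad G\tq\Phi'(0,\theta)\Phi'(0,\theta)^{\top},\qquad M\tq\begin{bmatrix}-A & I\\ -\gamma G & 0\end{bmatrix}.
\]
Because of the output bias, $G\geq I$ and $Z=\{h=0\}$ is a smooth graph over $w$. The matrix $M(\theta)$ is invertible, and $\Lambda(\theta)$ is the sum of the positive real parts of its eigenvalues.

Let $\pi$ be the nearest-point projection onto $Z$, and put $\xi=\pi(\theta)$ when $|h|$ is small. On $Z$, the derivative $D\pi$ is the orthogonal projection onto $\ker\Phi'(0,\theta)$. Hence controlled paths near the rest points satisfy
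\begin{equation}
\dot{y}=M(\theta)y+O(|y|^{2}+|v|),\qquad|\dot{\xi}|\leq(1+C|y|)|v|+C|y|^{2}.\label{eq:coords}
\end{equation}

\begin{lem}\label{lem:diss}
Let Assumptions \ref{as:smooth}--\ref{as:set} hold. There are $r_{0},c_{0}>0$ and a smooth function $V$ such that $\nabla V^{\top}F\leq-c_{0}|y|^{2}$ on
\[
D_{0}\tq\{|e|\leq2r_{0},\ |\theta|\leq\tb+1\}.
\]
For $D\subset D_{0}$, Theorem \ref{thm:ldp} holds with the energy condition deleted from the definition of admissibility.
\end{lem}
\begin{IEEEproof}
Scaling $W_{1}$ has the same effect on $\Phi$ as scaling $x$. Along unforced solutions, the derivative of $|W_{1}|_{F}^{2}/(2\gamma)$ is therefore $e^{\top}\partial_{x}\Phi(e,\theta)e$. Also, $\dot{e}=h-Ae+O(|e|^{2})$, $\dot{h}=-\gamma Ge+O(|e|^{2})$, and $\dot{\theta}=O(|e|)$. The function
\[
V\tq\frac{1}{2}|e|^{2}+\frac{1}{2\gamma}h^{\top}G^{-1}h+\frac{1}{2\gamma}|W_{1}|_{F}^{2}-\eta e^{\top}h
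\]
thus satisfies
\[
\dot{V}=-e^{\top}(k_{e}I-Df(0))e-\eta|h|^{2}+O(\eta|e||y|+|e||y|^{2}).
\]
Choose $\eta$ small and then $r_{0}$ small.

A controlled path with $\tau\leq K/\epsilon$ and $I_{\epsilon}\leq K$ has $\int|v|\dd t\leq\sqrt{2}K$. If it stays in $D_{0}$, it follows that $\int|y|^{2}\dd t\leq C$. For (\ref{eq:sde}), stopped on leaving $D_{0}$ or at time $K/\epsilon$, It\^{o}'s formula bounds $c_{0}\int|y|^{2}\dd t$ by $C$ plus a martingale with quadratic variation at most $C\epsilon$. This martingale exceeds a level $K'$ with probability at most $\exp(-K'^{2}/(2C\epsilon))$. Take $K'$ large, and apply Theorem \ref{thm:ldp} with a larger $K$ and a smaller $\delta$.
\end{IEEEproof}

An unforced solution that stays in $D_{0}$ on a half-line has $\int|y|^{2}\dd t<\infty$ there. By Barbalat's lemma and (\ref{eq:coords}), it converges to a rest point. A nonconstant unforced solution in $D_{0}$ is called a \emph{burst} if it is defined on $\RR$, and a \emph{terminal burst} if it is defined on $(-\infty,0]$.

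Let $Z_{0}\tq\{\theta\in Z:\Lambda(\theta)=0\}$, and identify $Z$ with the set of rest points. An \emph{escape route} is a finite chain of $\mathcal{C}^{1}$ curves in $Z$ and bursts, each starting where the previous one ends. It starts in $Z_{0}$, stays in $\{|e|\leq r,\ |\theta|\leq\tb\}$, and finishes with a terminal burst that ends at $|e|=r$. Define
\begin{equation}
S(r,\tb)\tq\inf_{\text{escape routes}}\ \sum_{\text{curves}}\int\sqrt{2\Lambda(\xi)}\,|\dd\xi|,\label{eq:S}
\end{equation}
with $\inf\emptyset=\infty$. The sum is called the \emph{cost} of the route. It is the length in Agmon's tunneling metric \cite{Agmon} with potential $\Lambda$, and bursts are free.

\begin{assumption}\label{as:hyp}
For $\theta\in Z$ in a neighborhood of $\{|\theta|\leq\tb\}$, if $\Lambda(\theta)>0$, then $M(\theta)$ has no eigenvalue on the imaginary axis.
\end{assumption}

Since $M$ is real and invertible, Assumption \ref{as:hyp} holds whenever at most two eigenvalues lie in the closed right half-plane. In particular, it always holds for $n=1$.

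\begin{thm}\label{thm:exit}
Let Assumptions \ref{as:smooth}--\ref{as:set} hold and let $r<r_{0}$. Suppose that $\epsilon t_{\epsilon}\to\infty$ and $\epsilon\log t_{\epsilon}\to0$. Let $\vartheta_{\epsilon}^{*}$ be the supremum of $\vartheta_{\epsilon}(\theta_{0},t_{\epsilon})$ over $\theta_{0}\in Z_{0}$ with $|\theta_{0}|<\tb$. For all small $\delta>0$,
\begin{equation}
\limsup_{\epsilon\to0}\,-\epsilon\log\vartheta_{\epsilon}^{*}\leq S(r+\delta,\tb-\delta).\label{eq:up}
\end{equation}
If Assumption \ref{as:hyp} also holds, then
\begin{equation}
\liminf_{\epsilon\to0}\,-\epsilon\log\vartheta_{\epsilon}^{*}\geq S(r-\delta,\tb+\delta).\label{eq:down}
\end{equation}
In that case $-\epsilon\log\vartheta_{\epsilon}^{*}\to S(r,\tb)$ whenever the monotone function $\delta\mapsto S(r+\delta,\tb-\delta)$ is continuous at zero, and hence for almost every such pair $(r,\tb)$.
\end{thm}
\begin{IEEEproof}
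\emph{Proof of (\ref{eq:up}).} Fix an escape route for $(r+\delta,\tb-\delta)$ and a number $\eta>0$. Parametrize each curve with speed $(2\Lambda+\eta^{2})^{1/2}$ and traverse it as $(0,\xi(\epsilon t))$. Its action exceeds its cost by at most $C\eta$.

Cut each infinite end of each burst at a time with $\eta/(2\epsilon)\leq|t|\leq\eta/\epsilon$ and $|y(t)|^{2}=o(\epsilon)$. Such a time exists because $y$ is square integrable. By Lemma \ref{lem:steer}, the cut point and the rest point $(0,\pi(\theta(t)))$ can be joined, in either direction, with action $o(1)$. That rest point is within $o(1)$ of the limit of the burst. Covering this distance along $Z$ in time $\eta/\epsilon$ has action at most $C\eta+o(1)$, and so does the retained part of the burst.

The assembled path has duration $O(1/\epsilon)$, keeps $|\theta|\leq\tb-\delta/2$, and reaches $|e|=r+\delta$. Theorem \ref{thm:ldp}(a), with an arbitrarily small tolerance, gives (\ref{eq:up}).

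\emph{Proof of (\ref{eq:down}).} Fix $\ell,\kappa>0$ with $\ell+2\kappa<S(r-\delta,\tb+\delta)$, and let $D_{1}\tq\{|e|\leq r+\delta,\ |\theta|\leq\tb+\delta/2\}$. By compactness, there is $\eta>0$ such that every $\xi\in Z$ with $|\xi|\leq\tb+3\delta/4$ and $\Lambda(\xi)\leq2\eta$ is joined to $Z_{0}$, within $Z\cap\{|\theta|\leq\tb+\delta\}$, at cost at most $\kappa$. Put $s\tq(\ell+1)/\eta$.

\emph{Claim.} For small $\epsilon$, no controlled path in $D_{1}$ has all of the following properties:
\begin{itemize}
\item its action is at most $\ell$ and its duration $\tau$ is at most $3s/\epsilon$;
\item it ends with $|e|\geq r-\delta$;
\item it starts at a rest point in $Z_{0}$, or $\tau\geq s/\epsilon$.
\end{itemize}

If $M$ has no eigenvalue on the imaginary axis, there is a symmetric $P$ with $M^{\top}P+PM>I$. By Assumption \ref{as:hyp} and a partition of unity, $P(\theta)$ can be chosen smoothly near $\{\theta\in Z:|\theta|\leq\tb+\delta,\ \Lambda\geq\eta\}$. For small $\rho$, (\ref{eq:coords}) then gives
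\begin{equation}
\frac{\dd}{\dd t}\,y^{\top}Py\geq\tfrac{1}{2}|y|^{2}-C|v|^{2}\qquad\text{in }D_{1}\cap\{|y|\leq\rho,\ \Lambda(\theta)\geq\eta\}.\label{eq:hyp}
\end{equation}

Suppose that paths as in the claim exist along a sequence $\epsilon\to0$. They have $\int|v|^{2}\dd t\to0$, so they are equicontinuous and $\tau\to\infty$. They also have $\int|y|^{2}\dd t\leq C$. Hence the times with $|y|\geq\rho$ are covered by a bounded number of unit intervals. Along a subsequence, there are times $0=t_{0}<\cdots<t_{m}=\tau$ with these properties:
\begin{itemize}
\item $t_{i+1}-t_{i}\to\infty$;
\item every time with $|y|\geq\rho$ is within a bounded distance of some $t_{i}$;
\item the paths shifted by $t_{i}$ converge locally uniformly to an unforced solution, which is a burst for $0<i<m$ and a terminal burst for $i=m$.
\end{itemize}
Let $R_{\epsilon}\to\infty$ so slowly that $\epsilon R_{\epsilon}\to0$ and the states at the ends of the \emph{gaps} $[t_{i}+R_{\epsilon},t_{i+1}-R_{\epsilon}]$ converge to the limiting rest points of these solutions. On the gaps, $|y|<\rho$.

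Let $t^{*}$ be the last time in a gap with $\Lambda(\theta)\leq\eta$. If the path starts in $Z_{0}$, the beginning of the first gap is such a time. If $\tau\geq s/\epsilon$ and there were no such time, the action would be at least $\eta s-o(1)>\ell$. So $t^{*}$ exists.

Inequality (\ref{eq:hyp}) applies on the parts of the gaps after $t^{*}$. All its boundary terms tend to zero, except possibly the one at $t^{*}$. The integral of $|y|^{2}$ over these parts is therefore at most $C\rho^{2}+o(1)$, with $C$ independent of $\rho$. On these parts $\Lambda(\pi(\theta))/\Lambda(\theta)\to1$ uniformly as $\rho\to0$, and
\[
\sqrt{2\Lambda(\theta)}\,|v|\leq\frac{|v|^{2}}{2\epsilon}+\epsilon\Lambda(\theta).
\]
By (\ref{eq:coords}), their projections onto $Z$ have total cost at most $\ell+\kappa+o(1)$ if $\rho$ is small.

Smooth these projections and connect them to the adjacent limiting bursts, at cost $o(1)$. Connect $Z_{0}$ to $\pi(\theta(t^{*}))$ at cost at most $\kappa$. Stop the resulting chain when it first reaches $|e|=r-\delta$. This is an escape route for $(r-\delta,\tb+\delta)$ with cost at most $\ell+2\kappa+o(1)$. That contradicts the choice of $\ell$ and $\kappa$, and proves the claim.

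Let $J\tq\lceil s/\epsilon\rceil$. An escape occurs either in $[0,2J]$ or in $((j+1)J,(j+2)J]$ for some $j\geq1$. Apply Theorem \ref{thm:ldp}(b), in the form of Lemma \ref{lem:diss}, with $D=\{|e|\leq r,\ |\theta|\leq\tb\}$. Start at time $0$ in the first case, and at time $jJ$ in the second by the Markov property. By the claim, each case has probability at most $\exp(-(\ell-o(1))/\epsilon)$. Thus
\[
\vartheta_{\epsilon}^{*}\leq(1+t_{\epsilon})\exp(-(\ell-o(1))/\epsilon),
\]
which proves (\ref{eq:down}). A monotone function has countably many jumps, so the last statement follows from Fubini's theorem.
\end{IEEEproof}

\begin{rem}\label{rem:start}
Curves in $Z_{0}$ cost nothing. If $Z_{0}\cap\{|\theta|<\tb\}$ is connected by such curves, Theorem \ref{thm:exit} holds for each fixed initial weight in it, however large its stability margin. Also, $S$ does not depend on $\mu$. Above a positive floor, the shape of the temperature law has no effect on the exponent.
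\end{rem}

\subsection{Burst Sizes for Scalar Plants}

Let $n=1$. The characteristic polynomial of $M$ is $\lambda^{2}+A\lambda+\gamma G$, so $\Lambda=\max(-A,0)$. Let $\varkappa\tq|\nabla_{Z}A|$, where $\nabla_{Z}$ is the gradient along $Z$. Scaling $W_{1}$ preserves $Z$ and scales $A-k_{e}+f'(0)$. Hence $\varkappa>0$ wherever $A\neq k_{e}-f'(0)$, and in particular wherever $A=0$. Define
\[
\varkappa_{*}(\tb)\tq\min\{\varkappa(\xi):\xi\in Z,\ A(\xi)=0,\ |\xi|\leq\tb\}.
\]
This function is monotone, so it is continuous at all but countably many radii.

\begin{thm}\label{thm:small}
Let $n=1$, and let Assumptions \ref{as:smooth} and \ref{as:set} hold. If $\varkappa_{*}$ is finite and continuous at $\tb$, then
\[
S(r,\tb)=(1+o(1))\,\frac{2\sqrt{2}}{3}\,\gamma^{3/4}\varkappa_{*}^{1/2}\,r^{3/2}\qquad\text{as }r\to0.
\]
\end{thm}
\begin{IEEEproof}
From now on, let $\pi$ project onto $Z$ along the gradient lines of $h$, and use $(e,h,\xi)$ as coordinates. Since $\nabla_{\theta}\Phi(e,\theta)=-\nabla h+e\nabla A+O(e^{2})$, unforced solutions satisfy
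\begin{equation}
\dot{\xi}=\gamma e^{2}\big(\nabla_{Z}A(\xi)+O(|y|)\big).\label{eq:xi}
\end{equation}
Near a rest point with $A\neq0$, the inequality in (\ref{eq:hyp}) holds with a definite $P$ whose sign is that of $-A$. Hence no burst starts where $A>0$, and none ends where $A<0$.

The points with $A=0$ are Hopf points without parameters in the sense of \cite{FLA}, and they are treated by averaging. Put $\alpha\tq A(\xi)$, $H\tq\frac{1}{2}e^{2}+h^{2}/(2\gamma G(\xi))$, and $\varrho\tq|\alpha|+|y|$. Then
\[
\dot{H}=-\alpha e^{2}+Q_{3}+O(|y|^{4}),\qquad\dot{\alpha}=\gamma\varkappa^{2}e^{2}+O(|y|^{3}),
\]
where $Q_{3}$ is a cubic form in $y$ with coefficients smooth in $\xi$. The operator $\mathcal{D}\tq h\partial_{e}-\gamma G(\xi)e\partial_{h}$ generates a rotation, so it is invertible on cubic forms. The function $Q_{2}\tq eh/(2\gamma G(\xi))$ satisfies $\mathcal{D}Q_{2}=H-e^{2}$. Define
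\[
\tilde{H}\tq H-\mathcal{D}^{-1}Q_{3}-\alpha Q_{2},\qquad\tilde{\alpha}\tq\alpha+\gamma\varkappa^{2}Q_{2}.
\]
Then $\tilde{H}=(1+O(\varrho))H$, and
\[
\dot{\tilde{H}}=-\tilde{H}\big(\tilde{\alpha}+O(\varrho^{2})\big),\qquad\dot{\tilde{\alpha}}=\tilde{H}\big(\gamma\varkappa^{2}+O(\varrho)\big),\qquad\dot{\xi}=O(\tilde{H}).
\]

Consider a nonconstant solution that leaves a rest point $\xi_{0}$, with $\alpha_{0}\tq A(\xi_{0})$ small and $\varkappa_{0}\tq\varkappa(\xi_{0})$. Use the increasing variable $\tilde{\alpha}$ in place of time. While $\varrho$ is small, Gronwall's inequality gives
\[
\tilde{H}=(\tilde{\alpha}-\alpha_{0})\Big(-\frac{\tilde{\alpha}+\alpha_{0}}{2\gamma\varkappa_{0}^{2}}+O(\alpha_{0}^{2}+\tilde{\alpha}^{2})\Big).
\]
Since $\tilde{H}>0$, the case $\alpha_{0}=0$ is impossible. For $\alpha_{0}<0$, the solution stays within $O(|\alpha_{0}|)$ of the rest point and crosses $\tilde{\alpha}=0$. At the crossing, $\tilde{H}$ is within a factor $1+o(1)$ of its maximum and of $\alpha_{0}^{2}/(2\gamma\varkappa_{0}^{2})$. Within a bounded time afterward, the rotation brings $h$ to zero, where $e^{2}=2H$. Therefore
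\begin{equation}
\max|e|=(1+o(1))\frac{|\alpha_{0}|}{\sqrt{\gamma}\,\varkappa_{0}}\qquad\text{as }\alpha_{0}\to0^{-},\label{eq:amp}
\end{equation}
uniformly for bounded $\xi_{0}$. Such a solution exists for each $\alpha_{0}<0$ by the strong unstable manifold theorem.

For the upper bound on $S$, start at a point of the open search space with $A=0$ and $\varkappa\leq\varkappa_{*}+\eta$. Follow $-\nabla_{Z}A$ until $A=-(1+\eta)\sqrt{\gamma}\varkappa r$. By (\ref{eq:amp}), a burst from there reaches $|e|=r$. The cost is
\[
(1+o(1))\,\varkappa^{-1}\int_{0}^{|A|}\sqrt{2s}\,\dd s=(1+o(1))(1+\eta)^{3/2}\,\tfrac{2\sqrt{2}}{3}\gamma^{3/4}\varkappa^{1/2}r^{3/2}.
\]

Conversely, take a route of cost $O(r^{3/2})$. Its terminal burst leaves some $\xi_{0}$ with $\alpha_{0}<0$. Since bursts end only in $\{A\geq0\}$, the route reaches $\xi_{0}$ from that set along curves in $Z$. The cost bound then forces $|\alpha_{0}|=O(r)$. Thus $\varkappa_{0}\geq\varkappa_{*}-o(1)$, and (\ref{eq:amp}) gives $|\alpha_{0}|\geq(1-o(1))\sqrt{\gamma}\varkappa_{0}r$. After their last passage through $A=-\eta r$, the curves have Euclidean length $O(r/\sqrt{\eta})$, so $\varkappa=\varkappa_{0}+o(1)$ on that part. Its cost is at least $(1-o(1))\varkappa_{0}^{-1}\int_{\eta r}^{|\alpha_{0}|}\sqrt{2s}\,\dd s$. Let $r\to0$ and then $\eta\to0$ in both bounds.
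\end{IEEEproof}

\subsection{Input Dither and Error-Driven Temperature}

Now drop Assumption \ref{as:low}. In (\ref{eq:u}) and (\ref{eq:law}), take $T_{0}=0$, $\mu=e$, $\sigma=0$, and a fixed $k_{T}\geq0$. Absorb $\nu$ into $k_{e}$. Let an independent white noise of amplitude $\epsilon$ enter the plant, so that
\begin{equation}
\dd e=\big(f(e)-\Phi(e,\hat{\theta})-k_{e}e\big)\dd t+\epsilon\,\dd\omega_{0},\qquad
\dd\hat{\theta}=\gamma\Phi'^{\top}e\,\dd t+\gamma\sqrt{k_{T}}\,|e|\,\dd\omega.\label{eq:dither}
\end{equation}
The case $k_{T}=0$ is gradient adaptation with dither. The case $k_{T}>0$ is the quadratic temperature law of \cite{APD} under a small disturbance. In both cases the risk is zero when $\epsilon=0$ and $\theta_{0}\in Z$.

\begin{thm}\label{thm:compare}
Consider (\ref{eq:dither}) with $n=1$ under Assumptions \ref{as:smooth} and \ref{as:set}. Let $\theta_{0}\in Z$ satisfy $|\theta_{0}|<\tb$ and $A(\theta_{0})>0$.

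(a) If $k_{T}=0$, then for every $r>0$ there are $c,C>0$ such that $\vartheta_{\epsilon}(\theta_{0},t)\leq C(1+t)\exp(-c/\epsilon^{2})$ for all $t$ and all small $\epsilon$.

(b) Let $k_{T}>0$, and suppose that $\theta_{0}$ is connected in $Z\cap\{|\theta|<\tb\}$ to some $\theta_{1}$ with $A(\theta_{1})<0$. Then there are $r,c,C>0$ such that $\vartheta_{\epsilon}(\theta_{0},C/\epsilon^{2})\geq c$ for all small $\epsilon>0$.
\end{thm}
\begin{IEEEproof}
(a) Stop the process when $|y|=\rho$ or $|\hat{\theta}|=\tb$, where $\rho\leq r$ is small. Equation (\ref{eq:xi}) still holds. Let $\alpha_{1}\tq\frac{1}{2}\min(A(\theta_{0}),k_{e}-f'(0))$. Wherever $\alpha\leq\alpha_{1}$, one has $\dot{\alpha}=\gamma e^{2}(\varkappa^{2}+O(\rho))\geq0$. Hence $\alpha\geq\alpha_{1}$ throughout.

Let $P(\xi)>0$ solve $M^{\top}P+PM=-I$, and put $U\tq y^{\top}Py$. Then $\mathcal{L}U\leq-\frac{1}{2}|y|^{2}+C\epsilon^{2}$, and the quadratic variation of $U$ grows at rate at most $C\epsilon^{2}|y|^{2}$. For small $\lambda>0$,
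\[
\mathcal{L}\exp(\lambda U/\epsilon^{2})\leq\lambda\Big(C-\frac{|y|^{2}}{4\epsilon^{2}}\Big)\exp(\lambda U/\epsilon^{2})\leq C.
\]
Dynkin's formula and Markov's inequality give (a).

(b) In the coordinates $(e,h,\xi)$, the generator is
\[
\mathcal{L}=\big(h-Ae+O(e^{2})\big)\partial_{e}+\tfrac{1}{2}\epsilon^{2}\partial_{e}^{2}-\gamma G(h,\xi)e\,\partial_{h}+e^{2}\mathcal{Q}.
\]
Here $\mathcal{Q}$ is a uniformly elliptic operator in $(h,\xi)$ with bounded coefficients that do not depend on $\epsilon$.

Choose a closed coordinate ball $\{|\zeta|\leq1\}$ in $Z\cap\{|\theta|<\tb\}$ that is centered at $\theta_{1}$ and has $\theta_{0}$ in its interior. Let $\varpi(\xi)\geq0$ be a smooth cutoff that equals one near $\theta_{1}$ and is supported in the interior of this ball and in $\{A<0\}$. For large $\lambda$, Hopf's barrier $U_{0}\tq\exp(-\lambda|\zeta|^{2})-\exp(-\lambda)$ has $\mathcal{Q}U_{0}$ bounded below by a positive constant wherever $\varpi\neq1$.

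On the support of $\varpi$, let $P(\xi)>0$ solve $M^{\top}P+PM=I$, and put $U_{1}\tq\varpi\,y^{\top}Py$. Since $\partial_{e}^{2}U_{1}$ and $\partial_{h}^{2}U_{1}$ are nonnegative,
\[
\mathcal{L}U_{1}\geq\tfrac{1}{2}\varpi|y|^{2}-Ce^{2}|y|
\]
for small $|y|$. Choose $K_{1}$ large and then $\rho$ small. The function $U\tq U_{0}+K_{1}U_{1}$ then satisfies $\mathcal{L}U\geq c_{1}e^{2}$ on $\{|y|\leq\rho,\ |\zeta|\leq1\}$, with $c_{1}>0$.

Let $\tau$ be the first time the process reaches the boundary of this set. Dynkin's formula gives ${\rm E}\int_{0}^{\tau}e^{2}\dd t\leq C$. Moreover,
\[
\mathcal{L}\Big(\frac{e^{2}}{2}+\int_{0}^{h}\frac{s\,\dd s}{\gamma G(s,\xi)}\Big)=\frac{\epsilon^{2}}{2}+O(e^{2}),
\]
so ${\rm E}\tau\leq C/\epsilon^{2}$. The stopped process $U$ is a bounded submartingale. It starts at $U_{0}(\theta_{0})>0$ and vanishes on $|\zeta|=1$. Hence $|y(\tau)|=\rho$ with probability bounded below uniformly in $\epsilon$. By Markov's inequality, this remains true when $\tau\leq C/\epsilon^{2}$ is also required, for a larger $C$.

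Finally, take $r$ much smaller than $\rho$. If $|y(\tau)|=\rho$ and $|e|$ has not yet reached $r$, then $|h(\tau)|\geq\rho/2$. Consider the next unit of time, stopped when $|e|=r$. By Doob's inequality, with conditional probability at least $1/2$, the weights move by at most $Cr$ and $\epsilon\omega_{0}$ moves by at most $r$. If no escape occurred, $e$ would change by at least $\rho/2-Cr>2r$, which is impossible.
\end{IEEEproof}

\section{Example}

Let $n=1$, $x_{d}=0$, $f(x)=f_{0}+f_{1}x$, $k_{e}>f_{1}$, and $\Phi=b+W_{1}x$. Then $h=f_{0}-b$ and $A=k_{e}-f_{1}+W_{1}$. The unforced loop is
\[
\dot{e}=h-Ae,\qquad\dot{h}=-\gamma e,\qquad\dot{A}=\gamma e^{2}.
\]
The cubic remainder in Lemma \ref{lem:diss} vanishes, so $r_{0}$ is arbitrary.

The quantity $\gamma e^{2}+h^{2}+A^{2}$ is conserved. On its level set $A_{0}^{2}$, every nonconstant solution runs from $A=-|A_{0}|$ to $A=|A_{0}|$, and the largest error is $|A_{0}|/\sqrt{\gamma}$. Suppose that the open search space contains the weights of the level set $\gamma r^{2}$. Under Assumptions \ref{as:smooth} and \ref{as:low}, and for the horizons of Theorem \ref{thm:exit}, Remark \ref{rem:start} gives
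\[
\lim_{\epsilon\to0}\,-\epsilon\log\vartheta_{\epsilon}(\theta_{0},t_{\epsilon})=\int_{0}^{\sqrt{\gamma}r}\sqrt{2s}\,\dd s=\frac{2\sqrt{2}}{3}\gamma^{3/4}r^{3/2}
\]
for every $\theta_{0}\in Z_{0}$ in the search space. The exponent depends on neither the plant nor the proportional gain.

For comparison, freeze $W_{1}$ at a value with $A>0$ and take $\mu=0$ and $\sigma=0$. The stationary error is then Gaussian with variance $\epsilon^{2}/(2\gamma A)$, so its tail has exponential order $\exp(-\gamma Ar^{2}/\epsilon^{2})$. One additional thermal weight changes the powers of both $r$ and $\epsilon$.

\section{Conclusion}

For periodic references, a positive temperature floor, and weak forgetting, Langevin adaptation was shown to obey a large deviation principle at speed $1/\epsilon$. At a set point, under Assumptions \ref{as:set} and \ref{as:hyp}, the risk of leaving a small tube is set by a tunneling distance through the destabilizing weights. For scalar plants with such weights, thermal noise leaves the tube exponentially more often than dither of the same amplitude, and it does so by briefly destabilizing the loop. No claim is made that these excursions improve the learned model. The long-horizon exponent without Assumption \ref{as:hyp}, nonperiodic references, and the behavior after the projection acts remain open.

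\end{document}
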